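# Causal Structure Recovery with Latent Variables under Partial Non-Gaussianity: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for learning latent causal structure pay for identifiability either with pure children or with non-Gaussian noise. Li, Zhang and Liu (2024) showed that one can be traded for the other, and gave two sufficient conditions. We determine exactly what is identifiable when each latent variable makes this trade separately. A latent variable with non-Gaussian noise may sit anywhere in the graph, a Gaussian one needs a small measurement structure, and any number of the remaining noises may be Gaussian. We prove that two such graphs can generate the same distribution at generic parameters if and only if three graphical moves lead from both to a common graph. When all latent noises are non-Gaussian, two moves suffice and no structural assumption is needed. In that case the graph is as identifiable as under full non-Gaussianity exactly when the non-Gaussian observed variables form a vertex cover of an explicit forest. Non-Gaussian noises must satisfy a mild decay condition, which rules out Gaussian components. No moments are required.

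## 1 Introduction

Causal discovery asks which features of a causal system are determined by observational data. For linear models without latent variables, the answer is known for every pattern of noise distributions. Gaussian noise determines the Markov equivalence class (Verma & Pearl, 1990), non-Gaussian noise determines the graph (Shimizu et al., 2006), and Hoyer et al. (2008) settled all cases in between.

With latent variables, most results give sufficient conditions. Three pure children per latent variable suffice regardless of the distribution (Silva et al., 2006), and two suffice under non-Gaussianity (Xie et al., 2020; 2023). Li et al. (2024) introduced pseudo-pure pairs and proved identifiability in two intermediate cases. Exact characterizations for arbitrary latent structure are available (Adams et al., 2021; Dai et al., 2026), but they assume that all noises are non-Gaussian.

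A real system need not fit either description. Some latent variables have good indicators and Gaussian noise, others have non-Gaussian noise and no private indicator, and many observed noises are Gaussian. Two ambiguities then interact: latent variables can be recombined linearly, and Gaussian noises can be rotated. An edge may become reversible only after a recombination. Conversely, the latent structure may orient an edge between Gaussian variables that conditional independence leaves undirected.

We resolve this interaction with three results.

1. For arbitrary latent structure with non-Gaussian latent noises, we characterize indistinguishability by two moves (Theorem 1).
2. We admit Gaussian latent variables measured as in Li et al. (2024), and show that they add one further move (Theorem 2).
3. We determine exactly which observed noises must be non-Gaussian to match the fully non-Gaussian theory (Theorem 3).

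## 2 Preliminaries

A *graph* $\mathcal G$ is a DAG on $\mathbf V=\mathbf O\cup\mathbf L$, the observed and latent variables, in which each variable is marked Gaussian or non-Gaussian. The two marked sets are $\Gamma$ and $N$. A *model* on $\mathcal G$ is a system
$$v=\sum_{u\in \mathrm{Pa}(v)} b_{vu}\,u+\epsilon_v \qquad (v\in\mathbf V)$$
with independent nonconstant noises, centered Gaussian on $\Gamma$ and strictly non-Gaussian on $N$. Calling a variable Gaussian always refers to its own noise. Observed variables may be parents of latent ones. A variable counts as its own ancestor and descendant.

**Definition 1.** *(Strictly non-Gaussian)* A nonconstant noise with characteristic function $\varphi$ is strictly non-Gaussian if $\{t:|\varphi(t)|<e^{-\delta t^2}\}$ has finite Lebesgue measure for every $\delta>0$.

Uniform, Laplace, gamma, logistic, Student and Cauchy noises all qualify. Appendix B discusses the condition.

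**Definition 2.** *(Indistinguishable)* A model is *generic* if its coefficients and Gaussian variances are algebraically independent over $\mathbb Q$. Two graphs on the same $\mathbf O$ are *indistinguishable* if some generic models on them give $\mathbf O$ the same distribution.

Almost every parameter value is generic. Neither the marks nor the number of latent variables is assumed known.

**Definition 3.** *(Blocks and pairs; after Li et al., 2024)* An observed $o$ is a *pure child* of $c$ if $\mathrm{Pa}(o)=\{c\}$ and $\mathrm{Ch}(o)=\emptyset$. Observed $o_1,o_2$ form a *pseudo-pure pair* of $c$, with *first member* $o_1$, if
$$\mathrm{Pa}(o_1)=\{c\},\quad \mathrm{Ch}(o_1)=\{o_2\},\quad \mathrm{Pa}(o_2)=\{c,o_1\},\quad \mathrm{Ch}(o_2)=\emptyset .$$
A *block* is a pure child or a pseudo-pure pair. A *generalized pure pair* is a pseudo-pure pair or two pure children of one variable.

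Write the equations as $QZ=\epsilon$, where $Z$ lists the variables and the Gaussian noises are scaled to unit variance. Column $q_v$ of $Q$ is supported on $S_v=\{v\}\cup\mathrm{Ch}(v)$. The *mixing matrix* $A$ consists of the observed rows of $Q^{-1}$, and has columns $a_v$. The *support* of the noise $\epsilon_v$ is the generic support of $a_v$, which is the set of observed descendants of $v$.

The *signature* of a model is $(A_N,\Sigma)$, where $\Sigma=A_\Gamma A_\Gamma^\top$. Let $\mathcal A(\mathcal G)$ and $\mathcal V(\mathcal G)$ be the complex Zariski closures of the sets of mixing matrices and of signatures, as $Q$ ranges over invertible matrices with these supports.

## 3 Characterizing Indistinguishable Graphs

Section 3.1 introduces the moves and shows that they are sound. Sections 3.2 and 3.3 show that they are complete. All proofs are in Appendix A.

### 3.1 Three moves

**Assumption 1.** *Every latent variable has at least two children.*

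This is a normalization, since a latent variable with fewer children can be deleted or merged into its child.

**Definition 4.** *(Profile)* Let $\rho(S)$ be the maximum number of vertex-disjoint directed paths from $S\subseteq\mathbf V$ to $\mathbf O$, and let $\mathrm{cl}(S)=\{e:\rho(S\cup\{e\})=\rho(S)\}$. Regard $C_v=\mathrm{cl}(S_v)$ as a set of noises. The *profile* consists of the indexed family $(C_o)_{o\in\mathbf O}$ and the multiset $\{C_l:l\in\mathbf L\}$.

**Lemma 1.** *Under a given bijection of their noises, $\mathcal A(\mathcal G)=\mathcal A(\mathcal H)$ if and only if $\mathcal G$ and $\mathcal H$ have the same profile.*

This is a generic, labeled form of the equivalence theorem of Dai et al. (2026).

**Definition 5.** *(Moves)*

1. *Rewiring.* Replace the graph by one with the same profile under a mark-preserving bijection of noises.
2. *Reversal.* Reverse an edge $i\to j$ between Gaussian variables that is *covered*, meaning $\mathrm{Pa}(j)=\mathrm{Pa}(i)\cup\{i\}$.
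3. *Splitting.* Take Gaussian variables $i,j$ and a third variable $c$ such that either
   - $\mathrm{Pa}(i)=\{c\}$ and $\mathrm{Pa}(j)=\{c,i\}$, or
   - $\mathrm{Pa}(i)=\emptyset$, $\mathrm{Pa}(j)=\{i\}$, and $c$ is a Gaussian child of both.

   Delete the three edges among $i,j,c$. Add a Gaussian latent variable $z$ with $z\to i$ and $z\to j$. Add $c\to z$ in the first case and $z\to c$ in the second.

**Example 1.** Splitting a Gaussian pseudo-pure pair produces a new latent variable with two pure children. This is the ambiguity in Figure 2 of Li et al. (2024).

**Lemma 2.** *If a move turns $\mathcal G$ into $\mathcal G'$, then $\mathcal V(\mathcal G)=\mathcal V(\mathcal G')$, and every generic model on $\mathcal G'$ has the observed distribution of a generic model on $\mathcal G$.*

**Lemma 3.** *If $\mathcal G$ and $\mathcal H$ satisfy Assumption 1 and are indistinguishable, then $\mathcal V(\mathcal G)=\mathcal V(\mathcal H)$ under some matching of their non-Gaussian noises.*

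It remains to construct moves from an equality of varieties.

### 3.2 Completeness: non-Gaussian latent variables

**Assumption 2.** *Every latent variable is non-Gaussian.*

This assumption permits latent hierarchies, arbitrary edges between observed variables, and any set of Gaussian observed variables. No pure child is required.

**Definition 6.** *(Reversible edge)* An edge $i\to j$ between observed variables is *reversible* if the following additions give a DAG with the same profile: $v\to j$ for all $v\in\mathrm{Pa}(i)$, and $v\to i$ for all $v\in\mathrm{Pa}(j)\setminus\{i\}$.

The additions are a rewiring that makes the edge covered.

**Proposition 1.** *Suppose $\mathcal G,\mathcal H$ satisfy Assumption 2 and $\mathcal V(\mathcal G)=\mathcal V(\mathcal H)$. Then $\mathcal H$ is obtained from $\mathcal G$ by successively covering and reversing at most $\binom{|\mathbf O|}{2}$ reversible edges with Gaussian endpoints, followed by one rewiring.*

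**Theorem 1.** *Suppose $\mathcal G$ and $\mathcal H$ satisfy Assumptions 1 and 2. The following are equivalent.*

1. *They are indistinguishable.*
2. *Rewirings and reversals turn $\mathcal G$ into $\mathcal H$.*
3. *Every generic model on either graph has the observed distribution of a generic model on the other.*

### 3.3 Completeness: Gaussian latent variables

**Assumption 3.** *Every Gaussian latent variable satisfies at least one of the following.*

*(a) It has a pseudo-pure pair whose first member is non-Gaussian, and a neighbor outside that pair.*

*(b) It has two blocks and a neighbor outside them. If all members of both blocks are Gaussian and there is only one outside neighbor, that neighbor is not a non-Gaussian child.*

Assumption 2 implies Assumption 3. Different latent variables may satisfy different conditions, and the non-Gaussian ones remain unrestricted.

For a Gaussian latent variable, fix a condition that it satisfies and *select* a pair $P$. Under (a), select the given pair. Under (b), select a pseudo-pure pair among the two blocks if there is one, and otherwise the two pure children.

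**Lemma 4.** *Suppose $\mathcal G,\mathcal H$ satisfy Assumptions 1 and 3, $\mathcal V(\mathcal G)=\mathcal V(\mathcal H)$, and $P$ is selected in $\mathcal G$. After at most one move in $\mathcal H$, $P$ is a generalized pure pair of some variable of $\mathcal H$.*

The *contraction* $\mathcal G/P$ deletes $P$ and declares its latent parent observed.

**Lemma 5.** *After the move of Lemma 4, split $P$ in each graph in which it is a Gaussian pseudo-pure pair. Then $P$ has a latent parent in both graphs, and its marks and internal edge agree. The contractions satisfy Assumptions 1 and 3, and $\mathcal V(\mathcal G/P)=\mathcal V(\mathcal H/P)$.*

Repeated contraction reduces the problem to Proposition 1 and gives the main result.

**Theorem 2.** *Suppose $\mathcal G$ and $\mathcal H$ satisfy Assumptions 1 and 3. They are indistinguishable if and only if some graph can be reached from both by rewirings, reversals and splittings.*

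### 3.4 Discussion

Every graph in either case of Li et al. (2024) satisfies Assumption 3, apart from the root configuration excluded in (b). Theorem 2 compares a graph with all competitors in the class, so one need not know in advance which case applies. It also drops their side conditions 1(c), 2(b) and 3(b), and describes the ambiguity that then remains. A pseudo-pure pair needs one non-Gaussian noise instead of two.

The proofs give a decision procedure and a recovery principle.

**Corollary 1.** *Among graphs satisfying Assumptions 1 and 3:*

1. *Indistinguishability is an equivalence relation. For a given matching of non-Gaussian noises, it is decidable in polynomial time.*
2. *Let a generic model on $\mathcal G$ generate the data. Over all graphs that reproduce its distribution, at any parameter values, minimize first $|N|$ and then $\dim\mathcal V$. Then $\mathcal G$ is a minimizer, and every minimizer is indistinguishable from $\mathcal G$.*

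## 4 Determining Which Noises Must Be Non-Gaussian

When all noises are non-Gaussian, rewiring is the only ambiguity. Far fewer non-Gaussian noises can achieve the same.

**Theorem 3.** *Consider graphs satisfying Assumptions 1 and 2. Every graph indistinguishable from $\mathcal G$ is a rewiring of $\mathcal G$ if and only if every reversible edge of $\mathcal G$ has a non-Gaussian endpoint. The reversible edges form a forest. Hence a smallest sufficient set of non-Gaussian observed variables has at most $|\mathbf O|/2$ members and can be found in polynomial time.*

**Example 2.** Take $L_1\to L_2$, $L_1\to O_2$, $L_2\to O_1$, $L_2\to O_2$ and $O_1\to O_2$, with only the latent noises non-Gaussian. The edge $O_1\to O_2$ is not covered. It is nevertheless reversible, because $O_1\in C_{L_1}$, so its direction is not identifiable.

Now give $L_2$ a Gaussian pure child $O_3$. Then $\rho(S_{L_1})=2$ and $\rho(S_{L_1}\cup\{O_1\})=3$, so no edge is reversible. The causal order of $O_1$ and $O_2$ becomes identifiable under Assumptions 1 and 2. Yet all observed noises are Gaussian, there is no generalized pure pair, and the edge is covered once the equations are written in terms of the latent noises.

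## 5 Relation to Existing Work

The two closest characterizations are those of Hoyer et al. (2008), who allow Gaussian noises but no latent variables, and Dai et al. (2026), who allow arbitrary latent variables under full non-Gaussianity. The criterion of Theorem 1 reduces to the former when $\mathbf L=\emptyset$, and to the acyclic case of the latter when $\Gamma=\emptyset$. Adams et al. (2021) characterized unique identifiability in the non-Gaussian setting. To our knowledge, no earlier equivalence characterization combines arbitrary latent structure with several Gaussian noises.

The trade-off studied here and the notion of a pseudo-pure pair come from Li et al. (2024), who attribute the ambiguity of Example 1 to Xie et al. (2023). Their class requires a generalized pure pair for every latent variable and forbids observed parents of latent variables. They allow some noises that Definition 1 excludes, and they provide estimation algorithms.

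Several ingredients are borrowed.

- The signature, and the device of attaching auxiliary parents to non-Gaussian variables, appear in Hoyer et al. (2008).
- Definition 1 is a stronger variant of the Gaussian-free condition discussed by Forré (2026).
- The matroid theory behind Lemma 1 goes back to Mason (1972) and Bondy (1972).
- The induction on covered edges follows Chickering (1995).
- The dimension argument in Corollary 1 is standard; see, e.g., Asiaee et al. (2026).
- Choo et al. (2022) proved a vertex cover theorem for interventions without latent variables, which Theorem 3 parallels.

## 6 Conclusion and Future Work

Three moves account for all ambiguity when each latent variable either has a non-Gaussian noise or satisfies a simple measurement condition. If all latent noises are non-Gaussian, Gaussian observed noise loses information only through reversible edges.

These results concern population distributions, and we give no finite-sample estimator. We do not know whether the same moves suffice for the root configuration excluded in Assumption 3(b). Gaussian latent variables without any measurement condition also remain open.

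## References

- Adams, Hansen, Zhang (2021). Identification of partially observed linear causal models. *NeurIPS*.
- Andersson, Madigan, Perlman (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.*
- Asiaee, Pal, O'Quinn, Long (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.
- Bondy (1972). Presentations of transversal matroids. *J. London Math. Soc.*
- Chickering (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
- Choo, Shiragur, Bhattacharyya (2022). Verification and search algorithms for causal DAGs. *NeurIPS*.
- Dai, Albrecht, Spirtes, Zhang (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models. *ICLR*; arXiv:2603.04780.
- Forré (2026). Foundations of independent component analysis. arXiv:2608.13229.
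- Hoyer, Hyvärinen, Scheines, Spirtes, Ramsey, Lacerda, Shimizu (2008). Causal discovery of linear acyclic models with arbitrary distributions. *UAI*.
- Kagan, Linnik, Rao (1973). *Characterization Problems in Mathematical Statistics*.
- Li, Zhang, Liu (2024). Causal structure recovery with latent variables under milder distributional and graphical assumptions. *ICLR*.
- Mason (1972). On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.*
- Shimizu, Hoyer, Hyvärinen, Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR*.
- Silva, Scheines, Glymour, Spirtes (2006). Learning the structure of linear latent variable models. *JMLR*.
- Sullivant, Talaska, Draisma (2010). Trek separation for Gaussian graphical models. *Ann. Statist.*
- Verma, Pearl (1990). Equivalence and synthesis of causal models. *UAI*.
- Xie et al. (2020). Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*.
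- Xie et al. (2023). Causal discovery of 1-factor measurement models in linear latent variable models with arbitrary noise distributions. *Neurocomputing*.

## A Proofs

We use the following classical results.

**(T1)** *(Lindström–Gessel–Viennot)* The generic rank of $A_{Y,S}$ is the maximum number of vertex-disjoint directed paths from $S$ to $Y$.

**(T2)** *(Kagan et al., 1973, Chapter 10, with Marcinkiewicz's theorem)* Let $As$ and $A's'$ have the same distribution, where $s$ and $s'$ each have independent nonconstant coordinates. Suppose neither matrix has a zero column or two proportional columns. Then every column of $A$ with a non-Gaussian source is proportional to a column of $A'$ with a non-Gaussian source.

**(T3)** *(Sullivant et al., 2010)* A trek between sets $P$ and $R$ is a pair of directed paths with a common start, one ending in $P$ and one in $R$. These are its $P$-side and $R$-side. If $\mathrm{Cov}(P,R)$ has generic rank one in a linear DAG model, then some vertex lies on the $P$-side of every such trek, or some vertex lies on the $R$-side of every such trek.

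**(T4)** A partial covariance vanishes identically in a linear DAG model exactly under d-separation. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma & Pearl, 1990). For two Markov equivalent DAGs:

- no edge of a v-structure lies on a directed cycle of their union, because the essential graph is a chain graph (Andersson et al., 1997);
- if they differ, some covered edge of the first is reversed in the second (Chickering, 1995).

**Lemma 6.** *Under Assumption 1, every latent $x$ has two directed paths to distinct observed variables that share only $x$. Generic columns of $A$ are nonzero and pairwise non-proportional.*

*Proof.* Suppose $w\ne x$ lies on all directed paths from $x$ to $\mathbf O$. The vertices reachable from $x$ without meeting $w$ are all latent. The last of them in a topological order has no child other than $w$, contradicting Assumption 1. Menger's theorem gives the first claim. It also follows that no single vertex separates two distinct variables from $\mathbf O$, so Menger's theorem and (T1) give the second. ∎

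### A.1 Proof of Lemma 1

The kernel $U$ of $A$ has basis $(q_l)_{l\in\mathbf L}$, and $Aq_o$ is the unit vector $\mathbf e_o$ for $o\in\mathbf O$. Write $\mathbb R^S$ for the vectors supported on $S$. By (T1), for generic $Q$,
$$e\in\mathrm{cl}(S)\iff a_e\in\mathrm{span}(A_S)\iff \mathbf e_e\in\mathbb R^S+U .$$
This defines $\mathrm{cl}$ for any support pattern that admits an invertible $Q$, acyclic or not.

(i) "If". Let $e\in C_v\setminus S_v$. Then $\mathbf e_e=w+u$ with $w\in\mathbb R^{S_v}$ and $u\in\mathrm{span}(q_l:l\in\mathbf L\setminus\{v\})$, and $w,u$ can be chosen independently of $q_v$. Replacing column $q_v+t\mathbf e_e$ by $q_v+tw$ leaves $A$ unchanged. So adding $e$ to $S_v$ changes neither $\mathcal A$ nor, consequently, $\mathrm{cl}$. Repeating this enlarges each $S_v$ to $C_v$. Thus the profile determines $\mathcal A$.

(ii) "Only if". The variety $\mathcal A$ determines the *closed* sets, those with $\mathrm{cl}(C)=C$. For observed $o$, the vector $q_o$ is generic in $\mathbb R^{S_o}$ independently of $U$. Hence $C_o$ is the smallest closed $C$ with $\mathbf e_o\in\mathrm{span}(A_C)$.

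Now fix a closed $C$, and consider the latent columns with $S_l\not\subseteq C$. We claim that they remain independent after the rows in $C$ are deleted. Otherwise take a minimal dependent family $J$. Since the entries are generic, Hall's theorem shows that $J$ meets exactly $|J|-1\ge1$ remaining rows, and so spans their coordinate space. Then $\mathbf e_e\in\mathbb R^C+U$ for some $e\notin C$, a contradiction. Therefore
$$|C|-\mathrm{rank}\,A_C=\dim(U\cap\mathbb R^C)=\#\{l\in\mathbf L:C_l\subseteq C\}.$$
Induction over the closed sets recovers the multiset $\{C_l\}$. ∎

### A.2 Proof of Lemma 2

*Rewiring.* Let $A$ come from a generic real matrix $Q'$ for $\mathcal G'$. By Lemma 1, it is a generic point of $\mathcal A(\mathcal G)$. The matrices $Q$ with the supports of $\mathcal G$ and $AQ=[I\;\,0]$ form an affine space over $\mathbb Q(A)\subset\mathbb R$. This space contains invertible matrices, and its dimension is the number of free entries of $Q$ minus $\dim\mathcal A(\mathcal G)$. A real point of it that is generic over $\mathbb Q(A)$ therefore has algebraically independent entries. Use this point with the same noises.

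*Reversal.* In either orientation, the equations of $i,j$ amount to two free coefficient vectors on their common parents and a free $2\times2$ Gaussian error covariance. Regression converts these quantities birationally into the parameters.

*Splitting.* In the first form, the triangle amounts in the same way to free coefficients of $i,j$ on $c$ and a free $2\times2$ error covariance. In the second, it amounts to a free $3\times3$ error covariance for $i,j,c$. In the split graph these errors follow a one-factor model with generic loadings and variances. All these quantities are then algebraically independent, and regression gives generic parameters for the triangle.

In each case two generic models share a signature, so the varieties coincide. ∎

### A.3 Proof of Lemma 3

By Lemma 6 and (T2), the non-Gaussian columns of the two models agree up to order and scale. Definition 1 gives, for every $t\in\mathbb R^{\mathbf O}$,
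$$\limsup_{s\to\infty}s^{-2}\log\big|\mathbb E\,e^{\mathrm i s\,t^\top Z_{\mathbf O}}\big|=-\tfrac12\,t^\top\Sigma t. \tag{1}$$
Indeed, each non-Gaussian factor has modulus at most one, and at least $e^{-\delta s^2}$ outside a set of finite measure. So $\Sigma$ agrees as well.

Rescale the non-Gaussian columns by numbers algebraically independent over both parameter sets. The result is the signature of a generic $Q$ for each graph. Hence the same rational polynomials vanish on both varieties. ∎

From now on we use freely that, when $\mathcal V(\mathcal G)=\mathcal V(\mathcal H)$, the two graphs satisfy the same identities in the signature. In particular, matched noises have the same supports.

### A.4 Proof of Proposition 1

**Step 1: the Gaussian sets agree.** Let $o\in\mathbf O$ be non-Gaussian in $\mathcal G$, and let $Y\subseteq \mathbf O$ be the complement of the support of its noise. That support is also a support in $\mathcal H$. So in both graphs $Y$ contains all observed ancestors of its members.

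In $\mathcal G$, the Gaussian ancestors of $Y\cup\{o\}$ are exactly $\Gamma\cap Y$. The principal submatrices of $\Sigma$ on $Y$ and on $Y\cup\{o\}$ therefore both have rank $|\Gamma\cap Y|$. If $o$ were Gaussian in $\mathcal H$, the two ranks would differ by one. By symmetry, $\Gamma$ is the same in both graphs.

**Step 2: the reduced DAGs are Markov equivalent.** Eliminating the non-Gaussian variables gives
$$\epsilon_\Gamma=F_N\epsilon_N+F_\Gamma Z_\Gamma,\qquad Z_{\mathbf O\setminus\Gamma}=M_N\epsilon_N+M_\Gamma Z_\Gamma .$$
The pair $(F,M)$ is birationally equivalent to $A$. The signature determines $M$, and
$$F_\Gamma^\top F_\Gamma=\Sigma_{\Gamma\Gamma}^{-1},\qquad F_N=-F_\Gamma A_{\Gamma,N}. \tag{2}$$

Define the *reduced DAG* $D_{\mathcal G}$ on the non-Gaussian noises and the Gaussian variables. It has an edge $u\to j$, for $j\in\Gamma$, when $\mathcal G$ has a directed path from $u$ to $j$ with no Gaussian interior vertex. If $u$ is a noise, the path starts at its variable. Give the non-Gaussian noises unit variance. The covariance of $(\epsilon_N,Z_\Gamma)$ is then a function of the signature, and it follows a linear model on each of $D_{\mathcal G}$ and $D_{\mathcal H}$.

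Take an edge $u\to j$ of $D_{\mathcal G}$. Put positive coefficients on one path realizing it and zero elsewhere. All vertices of $D_{\mathcal G}$ other than $j$ become uncorrelated, and $u,j$ have nonzero partial covariance given every set of other vertices. So $u,j$ are adjacent in $D_{\mathcal H}$.

For a v-structure $u\to j\leftarrow v$, do the same with two paths. Then $u,v$ have nonzero partial covariance given every set containing $j$. By symmetry and (T4), the reduced DAGs have the same skeleton and v-structures.

**Step 3: removing the internal edges.** Call an edge of a reduced DAG *internal* if its ends lie in one strongly connected component of $D_{\mathcal G}\cup D_{\mathcal H}$. Noises are roots, so internal edges join Gaussian variables.

An internal edge $i\to j$ is realized only by a direct edge. Indeed, an interior vertex $k$ would create the v-structure $i\to j\leftarrow\epsilon_k$, contrary to (T4). Hence $F_{ji}=Q_{ji}$, and this parameter appears nowhere else in $(F,M)$.

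Let $\mathcal G^\circ,\mathcal H^\circ$ be the graphs with their internal edges deleted. Let $\mathcal W(\cdot)$ denote the Zariski closure of the set of pairs $(F,M)$. We have shown that $\mathcal W(\mathcal H)$ is the product of $\mathcal W(\mathcal H^\circ)$ with one free coordinate for each internal edge, and likewise for $\mathcal G$.

Choose a topological order of $D_{\mathcal H}$ in which each component is consecutive. For a real $Q$ on $\mathcal G$, let $T$ be the orthogonal matrix that makes $TF_\Gamma$ triangular for this order, with positive diagonal. We claim that
$$(TF,M)\in\mathcal W(\mathcal H). \tag{3}$$
For generic $Q$, the signature has a complex preimage on $\mathcal H$. By (2) and the uniqueness of triangular factorization, this preimage gives $(TF,M)$ up to row signs. Since $T$ is continuous in $Q$, (3) holds for all $Q$.

Apply (3) to a model on $\mathcal G^\circ$. Its $F_\Gamma$ is already triangular, so $T$ only changes signs, and all internal coordinates vanish. Thus $\mathcal W(\mathcal G^\circ)\subseteq\mathcal W(\mathcal H^\circ)$. By symmetry,
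$$\mathcal A(\mathcal G^\circ)=\mathcal A(\mathcal H^\circ). \tag{4}$$
If $D_{\mathcal G}=D_{\mathcal H}$, there are no internal edges, and $\mathcal H$ is a rewiring of $\mathcal G$ by Lemma 1.

**Step 4: finding a reversible edge.** Otherwise, (T4) gives a covered edge $i\to j$ of $D_{\mathcal G}$ that is reversed in $D_{\mathcal H}$. It is internal, so it is an edge of $\mathcal G$.

Let $\mathcal G^\dagger$ be $\mathcal G^\circ$ with $i\to j$ restored, and let $\mathcal H^\dagger$ be $\mathcal H^\circ$ with $j\to i$ restored. Apply (3) to a generic model on $\mathcal G^\dagger$, with mixing matrix $A$. Up to signs, $T$ is a rotation of the coordinates $i,j$ with nonzero sine, and $j\to i$ is the only nonzero internal coordinate of $TF$. Hence
$$AT^\top\in\mathcal A(\mathcal H^\dagger). \tag{5}$$

The closure operator depends only on the latent columns of $Q$. It is therefore the same for $\mathcal G$, $\mathcal G^\circ$ and $\mathcal G^\dagger$. Let $v$ be a parent of $i$ in $\mathcal G^\circ$, and let $C$ be the closure of $v$ and its children in $\mathcal G^\circ$. We claim that $j\in C$.

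Consider the family $\{a_e:e\in C\}$, together with $\mathbf e_v$ if $v$ is observed. Its rank depends only on the latent columns of $Q$ and on $q_v$, and $v\notin\{i,j\}$. By (4), it has the same generic rank $r$ on $\mathcal G^\dagger$ and on $\mathcal H^\dagger$.

The vector $Aq_v$ is $0$ or $\mathbf e_v$, and $Q_{iv}\neq0$. So $a_i$ lies in the span of the other members of the family. Suppose $j\notin C$. Then $a_j$ lies outside that span. The rotation replaces $a_i$ by a combination that involves $a_j$, and fixes the other members. The rank rises to $r+1$, contradicting (5). This proves the claim. Symmetrically, $i\in C$ whenever $v$ is a parent of $j$ in $\mathcal G^\circ$.

Any remaining parent $v\ne i$ of $i$ or $j$ lies in their component. Since $i\to j$ is covered in $D_{\mathcal G}$, such a $v$ has internal edges to both. So it is already a parent of both in $\mathcal G$.

Thus each edge $v\to e$ added in Definition 6 has $e\in C_v$. By the proof of Lemma 1, the additions preserve $\mathcal A$ and the profile. They also create no cycle. Indeed, if $v\ne i$ is a parent of $j$, then $v$ or its noise is a parent of $j$ in $D_{\mathcal G}$, hence of $i$, so $v$ is already an ancestor of $i$. Therefore $i\to j$ is reversible.

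**Step 5: induction.** Covering the edge leaves $D_{\mathcal G}$ unchanged, because $\mathcal A$ determines the support of $F$. Reversing it then reverses exactly that edge of $D_{\mathcal G}$, and preserves $\mathcal V$. The reduced DAGs now differ in one edge fewer, and the result follows by induction. ∎

### A.5 Proof of Theorem 1

Lemma 3 and Proposition 1 give (1)⇒(2). The inverse of a rewiring or a reversal is a move of the same kind, so Lemma 2 gives (2)⇒(3). The implication (3)⇒(1) is immediate. ∎

### A.6 Proof of Lemma 4

Let $P=\{o_1,o_2\}$ be selected for $l$, and let $N_0$ be the set of non-Gaussian noises of its members in $\mathcal G$.

Augment each graph with a new root $\xi_k$, called an *instrument*, pointing to the variable that carries the non-Gaussian noise $k$. Up to rescaling the instruments, the covariances of the augmented graph on $(\xi,\mathbf O)$ are exactly
$$\mathrm{Cov}(\xi)=I,\qquad \mathrm{Cov}(\mathbf O,\xi)=A_N\,\mathrm{diag}(\tau),\qquad \mathrm{Cov}(\mathbf O)=A_NA_N^\top+\Sigma,$$
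with $|\tau_k|<1$. The augmented graphs therefore entail the same rank constraints and d-separations on these variables. Put
$$R=(\mathbf O\setminus P)\cup\{\xi_k:k\notin N_0\}.$$

In $\mathcal G$ we have $\mathrm{Cov}(P,R)=\lambda\,\mathrm{Cov}(l,R)$, where both entries of $\lambda$ are nonzero. Since $l$ has a neighbor outside $P$, Lemma 6 gives a trek from $l$ to an observed variable outside $P$. So the following hold in both augmented graphs.

- **(F1)** $\mathrm{Cov}(P,R)$ has rank one, no column has exactly one nonzero entry, and some observed variable has a nonzero column.
- **(F2)** The members of $P$ are dependent. Each is dependent on $R$, both marginally and given the other.

We may assume that $P$ is not already a generalized pure pair of a latent variable of $\mathcal H$. By Assumption 3, every Gaussian latent variable of $\mathcal H$ then has an observed child outside $P$.

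**Case 1: a noise in $N_0$ belongs to a latent variable $x$ of $\mathcal H$.** By Lemma 6, its support is $P$. So in $\mathcal G$ the pair is pseudo-pure, and this noise belongs to its first member, say $o_1$. Any other noise in $N_0$ has support $\{o_2\}$ and belongs to $o_2$ in both graphs.

The matrix $\Psi=\sum_{t\notin N_0}a_ta_t^\top$ is a function of the signature. In $\mathcal G$, the columns of $\Psi_{P,\mathbf O\setminus\{o_2\}}$ and of $A_{P,N\setminus N_0}$ are all multiples of $\lambda$. So they lie on one line in $\mathcal H$ as well.

In $\mathcal H$, expand $\det\Psi_{P,\{o_1,r\}}=0$ by the Cauchy–Binet formula, for $r\in\mathbf O\setminus P$. The columns of $A$ can be scaled independently, so
$$\det A_{P,\{o_1,t\}}\cdot\det A_{\{o_1,r\},\{o_1,t\}}=0\qquad(t\notin P\cup\{x\}).$$
Here $A_{r,o_1}=0$, because $o_1$ descends from $x$. Hence $A_{P,t}$ is a multiple of $A_{P,o_1}$ whenever $t$ has an observed descendant outside $P$. By (F1), $A_{P,o_1}$ spans the line above and has two nonzero entries. All remaining $t\notin P\cup\{x\}$ are non-Gaussian, so the conclusion holds for them too.

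By (T1), no $t\notin P\cup\{x\}$ has a directed path to $o_2$ that avoids $o_1$. Lemma 6 now shows that $x$ has no other latent descendant, and that
$$\mathrm{Pa}(o_2)=\{o_1,x\},\qquad \mathrm{Ch}(x)=P,\qquad \mathrm{Pa}(x)=\emptyset .$$

Replace $x$ by the latent variable $c=o_1-b_{o_1x}x$. It inherits the noise and the other parents of $o_1$, and $P$ becomes its pseudo-pure pair. The substitution is generically invertible and preserves $A$. By Lemma 1, it is a rewiring.

**Case 2: no noise in $N_0$ belongs to a latent variable of $\mathcal H$.** Then every non-Gaussian variable of $\mathcal H$ outside $P$ has its instrument in $R$. Take a vertex $c$ as in (T3). If it is an instrument, its child lies on the $P$-side of every trek, so we may assume $c$ is a variable. We first prove:

> (∗) Every $o\in P\setminus\{c\}$ has all its neighbors in $\mathcal H$ inside $P\cup\{c\}$, and has no instrument in $R$.

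*Suppose $c$ is on every $P$-side.* A variable with a directed path to $P$ that avoids $c$ has no descendant in $R$ and no instrument in $R$. Every variable outside $P$ has one or the other. So all parents of $o$ lie in $P\cup\{c\}$, and $o$ has no descendant or instrument in $R$. By Lemma 6, $o$ has no child outside $P$. This gives (∗).

*Suppose $c$ is on every $R$-side.* Choose the earliest such variable in a topological order. Every directed path from an ancestor of $P$ to $R$ contains $c$. So no ancestor of $P$ has an instrument in $R$, and all observed ancestors lie in $P\cup\{c\}$.

Suppose $P$ has a latent ancestor other than $c$, and let $x$ be the earliest one. It is Gaussian, and its observed children lie in $P\cup\{c\}$.

- If $x$ satisfies Assumption 3(a), its pair meets $P$ in exactly one variable. The instrument of its first member then lies in $R$ and violates (F1).
- If $x$ satisfies Assumption 3(b), let $B$ be the union of its two blocks. Since $B\ne P$, we have $c\in B\setminus P$ and $|P\setminus B|\le1$. Let $w$ be a neighbor of $x$ outside $B$. If $w$ is a parent, it lies in $P$ by the choice of $x$. If $w$ is a child, its observed descendants lie in $P\setminus B$, so $w\in P$ by Lemma 6. Hence $|B|=2$ and $c$ is a pure child of $x$. Then $x$ is on every $R$-side, contradicting the choice of $c$.

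So all ancestors of $P$ in $\mathcal H$ lie in $P\cup\{c\}$. A child of $o$ outside this set would have a directed path to $\mathbf O$ that avoids $c$, by Lemma 6. That path would end in $R$, which is impossible. This proves (∗).

Next we show that $c\notin P$. If $c=o_1$, then $o_1$ is the only neighbor of $o_2$. The orientation $o_2\to o_1$ is possible only in the $R$-side case, where $o_1$ has no other parent and no instrument in $R$. With either orientation, $o_1$ d-separates $o_2$ from $R$, contrary to (F2).

Both members of $P$ are adjacent to $c$. For if $o_2$ were not, every path from $o_2$ to $R$ would begin $o_2,o_1,c$. All such paths would be blocked by $\emptyset$, or all by $\{o_1\}$, contrary to (F2).

If $c$ is a parent of both members, we are done. Otherwise we are in the $R$-side case, and $c$ has an observed descendant outside $P$. Any member of $P$ that is a parent of $c$ is then Gaussian, since its noise cannot be in $N_0$. There are three possibilities.

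1. We have $o_1\to c\to o_2$, up to relabeling. Then $c$ is Gaussian, $\mathrm{Pa}(c)=\{o_1\}$ and $\mathrm{Pa}(o_1)=\emptyset$. Reverse $o_1\to c$.
2. Both members are parents of a Gaussian $c$. They are adjacent by (F2), so the second form of splitting applies.
3. Both members are parents of a non-Gaussian $c$.

We exclude the third possibility. In it, every non-Gaussian column vanishes on $P$, and $\Sigma_{\mathbf O\setminus P,\,o_1}$ is a nonzero multiple of the column of $c$.

Return to $\mathcal G$. Let $k$ be the variable that carries this noise, and let $Y$ be the set of ancestors of $l$. All variables in $Y\cup P$ are Gaussian, and $u=\mathrm{Cov}(\mathbf O\setminus P,l)$ is a multiple of $a_k$. An observed $s\in Y$ would have $u_s\ne0=(a_k)_s$, so $Y\subseteq\mathbf L$. With columns normalized as total effects,
$$u=\sum_{s\in Y}\ \sum_{w\in\mathrm{Ch}(s)\setminus(Y\cup P)} b_{ws}\,\mathrm{Cov}(l,s)\,a_w .$$
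The displayed coefficients $b_{ws}$ occur in none of $a_k$, $a_w$ and $\mathrm{Cov}(l,s)$. So each $a_w$ is proportional to $a_k$, and $w=k$ by Lemma 6.

By Assumption 3, a member of $Y$ other than $l$ would have two observed children outside $Y\cup P$. Hence $l$ is a root whose only neighbor outside the Gaussian pair $P$ is its non-Gaussian child $k$. This contradicts Assumption 3. ∎

### A.7 Proof of Lemma 5

In both graphs, the direction $\lambda$ of the parent's effect on $P$ is that of any nonzero column of $\mathrm{Cov}(P,\mathbf O\setminus P)$. A non-Gaussian noise belongs to a member of $P$ exactly when its column, restricted to $P$, is not a multiple of $\lambda$. So $P$ carries the same non-Gaussian noises $N_0$ in both graphs. After the splittings, $P$ consists of two pure children whenever $N_0=\emptyset$.

Let $y$ be the parent of $P$, scaled so that $\lambda_1=1$. In both graphs,
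$$A_{y,k}=A_{o_1,k}\quad(k\in N\setminus N_0),\qquad \Sigma_{yr}=\Sigma_{o_1r}\quad(r\in\mathbf O\setminus P),$$
$$\Sigma_{PP}=\Sigma_{yy}\,\lambda\lambda^\top+\Theta,$$
where $\Theta$ is contributed by the Gaussian noises of $P$. The value $\Sigma_{yy}$ is determined as follows.

- With two Gaussian members, it is $\Sigma_{o_1o_2}/\lambda_2$.
- With none, it is $\Sigma_{o_1o_1}$.
- With one, $\Theta=aa^\top$ for some $a$ not proportional to $\lambda$. Since $\det(\Theta+s\lambda\lambda^\top)=s\det[a,\lambda]^2$, the value $\Sigma_{yy}$ is the unique root $t$ of the linear equation $\det(\Sigma_{PP}-t\lambda\lambda^\top)=0$.

So in both graphs one rational map recovers the signature with $y$ in place of $P$, together with $\Theta$. The matrices $\Theta$ and $A_{N_0}$ give the supports and marks of the two noises of $P$. These determine the marks of its members and its internal edge.

If the parent were an observed variable $c$ in $\mathcal H$, the recovered covariance of $(y,c)$ would be singular. It is nonsingular in $\mathcal G$, so the parent is latent in both graphs. The variety of each contraction is the closure of the image of the common variety under the same map. Hence the two are equal.

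It remains to check the assumptions for the variables that stay latent. Their neighborhoods change in only two ways.

1. The rewiring in Lemma 4 replaces a child outside all blocks by a child with the same mark.
2. A splitting followed by contraction replaces $P$ by one Gaussian variable, which is a parent or a pure child. If $P$ was a block, the new variable is a block.

Both changes preserve Assumption 3. Assumption 1 could fail only for a latent variable whose sole children form the Gaussian pseudo-pure pair $P$. By Assumption 3, this variable would be non-Gaussian, and its noise would have support $P$. But the original $\mathcal G$ has no such noise: $l$ and the members of $P$ are Gaussian, and every other variable has an observed descendant outside $P$. ∎

### A.8 Proof of Theorem 2 and Corollary 1

(i) "If". Take a generic model on the common graph, and apply Lemma 2 backward along both sequences of moves.

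(ii) "Only if". By Lemma 3, $\mathcal V(\mathcal G)=\mathcal V(\mathcal H)$. We show by induction on $|\mathbf O|$ that this equality yields a common graph.

If neither graph has a Gaussian latent variable, apply Proposition 1. Otherwise select a pair $P$ in one of them and apply Lemmas 4 and 5. The contractions have one observed variable fewer, so moves lead from both to a common graph.

In every graph along these two sequences, make $y$ latent again and reattach $P$, with its common marks and internal edge. Reversals and splittings remain valid, since no existing parent set changes. Rewirings remain valid by Lemma 1, since the variety $\mathcal A$ of the enlarged graph is determined by that of the smaller one. This gives the required sequences. ∎

For Corollary 1(1), the argument shows that indistinguishability is the same as equality of $\mathcal V$ under some matching. It is therefore transitive. Given the matching, follow the proof:

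1. Contract selected pairs until no Gaussian latent variable remains.
2. Check that the reduced DAGs are Markov equivalent.
3. Cover and reverse the edges chosen in Step 4 of A.4.
4. Compare the profiles.

Reject whenever a configuration asserted by the proofs is absent. Equal varieties are never rejected, and acceptance exhibits the moves. There are polynomially many steps, each using adjacency tests and maximum flows.

For Corollary 1(2), let $\mathcal H$ reproduce the distribution. Merge its proportional columns, discard its zero columns, and apply (T2). This shows that $\mathcal H$ has at least as many non-Gaussian noises as $\mathcal G$. If it has equally many, the proof of Lemma 3 places a generic point of $\mathcal V(\mathcal G)$ in $\mathcal V(\mathcal H)$. So $\mathcal V(\mathcal G)\subseteq\mathcal V(\mathcal H)$. Both varieties are irreducible, so they have equal dimension only if they are equal. ∎

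### A.9 Proof of Theorem 3

Rewiring preserves ancestry among observed variables. Indeed, $i$ is an ancestor of $j$ exactly when every generic column of $A$ that is nonzero at $i$ is nonzero at $j$.

(i) "If". No reversible edge has two Gaussian endpoints. By Lemma 3 and Proposition 1, only the final rewiring can occur.

(ii) "Only if". Cover and reverse a reversible edge with two Gaussian endpoints. The result satisfies Assumptions 1 and 2 and is indistinguishable from $\mathcal G$. Its ancestry differs, so it is not a rewiring of $\mathcal G$.

Finally, suppose $i\to j$ and $i'\to j$ are both reversible, with $i\ne i'$. Covering the first shows that $i'$ is an ancestor of $i$, and covering the second shows the opposite. This is impossible, so each variable has at most one incoming reversible edge. In a DAG, such edges form a forest. A forest has a vertex cover containing at most half of its vertices, and a minimum cover can be found in linear time. ∎

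## B More Theoretical Results

### B.1 Some restriction on non-Gaussian noises is necessary

Let a non-Gaussian $L$, with column $a$, have Gaussian children $O_1\to O_2$. On an open set of parameters, $\Sigma-saa^\top$ is diagonal and positive for some $s>0$. Deleting the edge and adding an independent $\mathcal N(0,s)$ variable to the noise of $L$ then reproduces the distribution.

The two graphs have different varieties, so by Lemma 2 no moves connect them. Thus Theorem 1 fails if latent noises may contain Gaussian components.

### B.2 Gaussian components in observed noises

In Theorem 1, an observed noise may also be the independent sum of a Gaussian variable, with generic variance, and a strictly non-Gaussian one. Encode such a variable as a Gaussian variable with a private non-Gaussian latent parent.

Lemma 3 holds for the encoded graphs: apply (T2) to the original noises, and note that (1) recovers all Gaussian summands. Lemma 2 and Proposition 1 do not use Assumption 1. Hence Theorem 1 holds for the encoded graphs as well.
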